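# The Price of Stability in Co-clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

The PAC-Bayesian bound of Seldin and Tishby (2010) shows that $O(n)$ sampled entries of an $n\times n$ binary matrix suffice to learn a nearly optimal co-clustering with a fixed number of clusters. We ask how many entries are needed if two independent samples must also yield similar partitions. Suppose that rows and columns have uniform marginals and that no entry has probability above $D/n^2$. For a fixed number of clusters, small excess loss $\epsilon$, and $D$ between a large constant and $n$, we prove that every accurate and stable learner needs $\Omega(nD/\epsilon^2)$ observations in the worst case. This holds even when the two runs share a random seed. With two clusters, it is the price of any fixed level of agreement above chance.

We match the lower bound up to a constant factor at $D=n$, where it is quadratic. For fixed $\epsilon$ we match it up to a factor $n^{o(1)}$ for every $D$. We also show that additional clusters nearly remove the price. At fixed accuracy and stability levels, a learner with a larger number of clusters, still independent of $n$, needs only $O(n\ln n)$ observations under any distribution.

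**Keywords:** co-clustering, clustering stability, replicability, sample complexity, lower bounds

## 1. Introduction

A clustering can be judged by how well it predicts new data, or by whether it reappears when the data are collected again. Consider two analysts who sample ratings from the same population of viewers and movies. Each divides the viewers into two groups, and each predicts new ratings almost as well as any such division allows. Should they expect their groups to resemble each other?

Seldin and Tishby (2010) developed the first criterion and proved generalization bounds for co-clustering and graph clustering. In their Section 9 they separate it from the second criterion by an example. When a mixture of Gaussians is fitted to points scattered around a ring, the fitted density can be accurate while the centers rotate from sample to sample. This example concerns one procedure. It leaves open whether a better learner could break the symmetry by a convention, and so add stability to the generalization guarantee at little cost.

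We show that in their co-clustering model no convention can do this, and we determine the cost. We let the analysts agree in advance on an arbitrary algorithm and a random seed. For a fixed number of clusters and a fixed small excess loss, the worst-case sample sizes are as follows. Here $D$ is the largest factor by which an entry may be oversampled relative to the uniform distribution.

| Requirement | Sample size |
|---|---|
| Accuracy alone (Seldin and Tishby, 2010) | $O(n)$ |
| Accuracy and stability, arbitrary sampling | $\Theta(n^2)$ |
| Accuracy and stability, uniform marginals, $D_0\le D\le n$ | $nD\cdot n^{o(1)}$, and at least $\Omega(nD)$ |
| Accuracy and stability, constantly many extra clusters | $O(n\ln n)$ |

The lower bound replaces the ring by an error-correcting code. Each hard distribution has $2^{\Omega(D)}$ good partitions that are far from one another, and a symmetry of the family exchanges them. Any convention for choosing among them divides the parameter space into regions of exponentially small measure. By isoperimetry, almost all of such a region is close to its boundary, and sampling noise carries the two analysts to different sides.

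Section 2 states the results. Section 3 proves the lower bound, and Section 4 gives the three learners. Section 5 compares the results with earlier work.

## 2. Generalization and Stability

This section recalls the prediction model, defines stability, and presents the main theorems.

### 2.1 Co-clustering Models

Let $\mathcal X_1$ and $\mathcal X_2$ be sets of $n\ge2$ rows and $n$ columns. A sample consists of $N$ independent draws from an unknown distribution $p(x_1,x_2,y)$, where $y\in\{\pm1\}$.

A model $Q$ with $m$ clusters consists of assignments $q_1(c|x_1)$ and $q_2(c|x_2)$, which are distributions on $\{1,\dots,m\}$, and a table $F(c_1,c_2)\in[-1,1]$. It predicts a random label with mean

$$f_Q(x_1,x_2)=\sum_{c_1,c_2}q_1(c_1|x_1)F(c_1,c_2)q_2(c_2|x_2).$$

Its expected zero-one loss is $L(Q)=\frac12-\frac12\mathbb E_p[Yf_Q(X_1,X_2)]$, and its empirical loss is $\hat L(Q)$. Let $L_m^*$ be the least loss with $m$ clusters. By multilinearity it is attained by a *hard* model, which has deterministic assignments and a $\pm1$ table. We call $Q$ *$\epsilon$-optimal* if $L(Q)\le L_m^*+\epsilon$.

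Theorem 7 of Seldin and Tishby (2010) states that with probability at least $1-\delta$, for all $Q$,

$$kl(\hat L(Q)\|L(Q))\le\frac{n\bar I_1+n\bar I_2+2m\ln n+m^2\ln2+\frac12\ln(4N)-\ln\delta}{N}.\tag{1}$$

Here $\bar I_i\le\ln m$ is the mutual information between a uniformly random row or column and its cluster. For fixed $m,\epsilon,\delta$, an $\epsilon$-optimal model can therefore be learned from $O(n)$ observations.

### 2.2 Stability

A *learner* maps a sample and a random seed to a model. It may also use private randomness. Throughout, $Q$ and $Q'$ are its outputs on two independent samples from $p$ with the same seed. We compare them by

$$d_i(Q,Q')=\min_\pi\frac1{2n}\sum_{x\in\mathcal X_i}\sum_c|q_i(c|x)-q_i'(\pi(c)|x)|,\qquad d=\max\{d_1,d_2\},$$

where $\pi$ ranges over permutations of the cluster names. For hard models, $d_1$ is the fraction of rows on which the best matching of clusters fails. With two clusters $d_1$ is at most $1/2$, and independent random partitions approach this value.

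For $1\le D\le n$, let $\mathcal P(n,D)$ be the set of distributions with uniform row and column marginals and $p(x_1,x_2)\le D/n^2$. At $D=n$ the last condition is automatic.

### 2.3 Main Theorems

**Theorem 1 (Lower bound)** *Fix $m\ge2$ and $0<\eta<1/2$. There are $c,\epsilon_0,D_0>0$ with the following property. For $D_0\le D\le n$, $0<\epsilon\le\epsilon_0$, every $N$, and every learner with $m$ clusters, some $p\in\mathcal P(n,D)$ satisfies*

$$\Pr\left[Q,Q'\text{ are }\epsilon\text{-optimal and }d_1(Q,Q')\le\tfrac12-\eta\right]\le4\exp\left(-cD\min\left\{1,\frac n{\epsilon^2N}\right\}\right).$$

**Theorem 2 (Arbitrary sampling)** *Let $m\ge2$, $\epsilon>0$, $h=2n\ln m+m^2\ln2$ and $s=h/(\epsilon\sqrt N)$. Some learner with $m$ clusters satisfies, for every $p$,*

$$\Pr[Q=Q'\text{ and }Q\text{ is }\epsilon\text{-optimal}]\ge\max\left\{1-2s-e^{-h},\ \tfrac1{20}e^{-2s^2}\right\}.$$

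**Theorem 3 (Bounded density)** *Fix $m\ge2$ and $\epsilon>0$. There is $C$ such that, for $1\le D\le n$ and $N\ge nDe^{C\sqrt{\ln n}}$, some learner with $m$ clusters satisfies, for every $p\in\mathcal P(n,D)$,*

$$\mathbb EL(Q)\le L_m^*+\epsilon,\qquad\mathbb E\,d(Q,Q')\le\epsilon.$$

**Theorem 4 (Additional clusters)** *Let $m\ge2$, $0<\epsilon<1$, $t=\lceil16m/\epsilon^2\rceil$ and $N\ge128mn/\epsilon^2$. Some learner with $2^t$ clusters satisfies, for every $p$,*

$$\mathbb EL(Q)\le L_m^*+\epsilon,\qquad\mathbb E\,d(Q,Q')\le16t\sqrt{\frac{mn\ln(2n)}{\epsilon^2N}}.$$

**Remarks:**

1. Say that a learner succeeds if both outputs are $\epsilon$-optimal and $d\le1/4$. For fixed $m$, small $\epsilon$ and large $n$, Theorems 1 and 2 show that success with probability $3/4$ under arbitrary sampling takes $\Theta(n^2/\epsilon^2)$ observations. They also determine the exponent below this size. For $N\ge n/\epsilon^2$, the best worst-case success probability lies between $\frac1{20}e^{-Cn^2/(\epsilon^2N)}$ and $4e^{-cn^2/(\epsilon^2N)}$.
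2. Theorem 3 and Markov's inequality give the upper bound in the third row of the table.
3. Theorem 1 covers every minimizer of (1), with any rule for breaking ties. It remains true if the learner knows the marginal $p(x_1,x_2)$.
4. For $m=2$, the proof compares the learner only with a model that has $q_1=q_2$. The lower bound therefore also holds for the graph clustering model in Theorem 13 of Seldin and Tishby (2010).

## 3. Analysis of the Lower Bound

In Sections 3.1–3.4 we take $m=2$ and $\alpha=\eta/4<1/8$. Constants depend only on $\eta$.

### 3.1 A Linear System with Separated Solutions

**Lemma 5** *There are constants $b,K,k_0$ such that for every $k\ge k_0$ there is a system of equations of the form*

$$\langle s,\xi_u\rangle=\langle s',\xi_{u'}\rangle,\qquad\xi_1,\dots,\xi_k\in\Sigma=\mathbb F_2^b,$$

*with the following properties. Each unknown occurs in at most $K$ equations. There are at least $2^k$ solutions. An assignment that violates $V$ equations has either at most $KV$ or at least $(1-\alpha)k$ nonzero coordinates.*

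The proof, which uses standard expander codes, is in Appendix A.

Let $\mathcal S$ be the set of assignments that violate at most $k/(8K)$ equations. Apply the lemma to the difference of two members of $\mathcal S$. They differ either in at most $k/4$ or in at least $(1-\alpha)k$ coordinates. The first alternative is therefore an equivalence relation on $\mathcal S$, and we call its equivalence classes simply *classes*.

Translation by a solution $w$ permutes the classes. A nonzero solution has at least $(1-\alpha)k$ nonzero coordinates, so it moves every class. Hence each class $\mathcal K$ has at least $2^k$ distinct translates $\mathcal K+w$.

### 3.2 Encoding the System by Two Clusters

Let $\Omega$ be the set of all functions $\varphi:\Sigma\to\{\pm1\}$, with the uniform distribution. Write $\varphi^a=\varphi(\cdot+a)$ and $\varphi_s(a)=(-1)^{\langle s,a\rangle}$. For $z=(z_1,\dots,z_k)$ with $z_u:\Omega\to[-1,1]$, define

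$$\hat z_u(a)=\mathbb E_\varphi[z_u(\varphi)\varphi(a)],\qquad z_u[s]=\tfrac12\big(z_u(\varphi_s)-z_u(-\varphi_s)\big).$$

We test the system with the bilinear form

$$\mathcal B(z,v)=\sum_u\Big(\sum_a\hat z_u(a)\hat v_u(a)\Big)+\sum_{(u,s,u',s')}\big(z_u[s]v_{u'}[s']+z_u[0]v_{u'}[0]\big),$$

where the last sum runs over the equations.

The form has one term per unknown and two per equation. Each term is at most 1; for the first kind, this is because the functions $\varphi\mapsto\varphi(a)$ are orthonormal. All terms equal 1 when $z=v=z^0$, where $z^0_u(\varphi)=\varphi(0)$. Denote this maximum by $\mathcal B_{\max}$. The form vanishes if either argument is constant.

Let $(T_wz)_u(\varphi)=z_u(\varphi^{w_u})$. This operation replaces $\hat z_u(a)$ by $\hat z_u(a+w_u)$ and multiplies $z_u[s]$ by $\varphi_s(w_u)$. Consequently,

$$\mathcal B(T_wz,T_wv)=\mathcal B(z,v)\quad\text{for every solution }w.\tag{2}$$

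We measure how well $z$ encodes $\xi$ by $\Gamma(z,\xi)=\frac1k\sum_u|\hat z_u(\xi_u)|$. For $a\ne a'$ we have $\mathbb E|\varphi(a)\pm\varphi(a')|=1$, so $|\hat z_u(a)|+|\hat z_u(a')|\le1$. It follows that

$$\Gamma(z,\xi)+\Gamma(z,\xi')\le1+\alpha\quad\text{for }\xi,\xi'\text{ in different classes}.\tag{3}$$

**Lemma 6** *There is a constant $\kappa>0$ such that $\mathcal B(z,v)\ge\mathcal B_{\max}-\kappa k$ implies $\Gamma(z,\xi)\ge1-\alpha$ for some $\xi\in\mathcal S$.*

**Proof** Suppose that the term of an unknown $u$ equals 1. By the Bessel and Cauchy–Schwarz inequalities, $z_u=v_u$ is $\pm1$-valued and linear in $\varphi$. Then $\sum_a|\hat z_u(a)|=\max z_u=1=\sum_a\hat z_u(a)^2$. Hence $z_u(\varphi)=\pm\varphi(a)$ for some $a$.

By compactness, there is $0<\kappa_0\le1/2$ with the following property. If the term of $u$ is at least $1-\kappa_0$, then there are $\xi_u\in\Sigma$ and a sign $\varsigma_u$ such that $z_u$ and $v_u$ are both uniformly within $\alpha/2$ of $\varphi\mapsto\varsigma_u\varphi(\xi_u)$. Choose $\xi_u$ arbitrarily for the other unknowns.

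Call a term deficient if it is below $1-\kappa_0$. At most $\kappa k/\kappa_0$ terms are deficient. Consider an equation whose own two terms, and the terms of whose unknowns, are not deficient. The signs of its two terms give

$$\varsigma_u\varsigma_{u'}\varphi_s(\xi_u)\varphi_{s'}(\xi_{u'})=1,\qquad\varsigma_u\varsigma_{u'}=1,$$

so $\xi$ satisfies it. Thus $\xi$ violates at most $K\kappa k/\kappa_0$ equations. Taking $\kappa=\kappa_0\min\{1/(8K^2),\alpha/2\}$ gives $\xi\in\mathcal S$ and $\Gamma(z,\xi)\ge(1-\alpha/2)^2\ge1-\alpha$. ∎

### 3.3 Construction of the Distributions

Put $r=\lceil n/D\rceil$, $M=r|\Omega|$ and $k=\lfloor n/M\rfloor$. For large $D_0$ we have

$$k=\Theta(D),\qquad kr=\Theta(n),\qquad kM\ge(1-\alpha)n.$$

Identify $kM$ of the rows with triples $(u,i,\varphi)\in[k]\times[r]\times\Omega$, and do the same for the columns.

**The sampled entries.** Call $(u,u')$ linked if $u=u'$ or some equation has $u$ on the left and $u'$ on the right. Let $p_0(x_1,x_2)=1/(2(K+1)Mn)$ when the first coordinates of $x_1$ and $x_2$ are linked, and let $p_0=0$ elsewhere.

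The row and column sums of $p_0$ are at most $1/(2n)$. Let $\rho_1,\rho_2$ be their deficits from $1/n$, and set

$$p(x_1,x_2)=p_0(x_1,x_2)+\frac{\rho_1(x_1)\rho_2(x_2)}{\sum_x\rho_1(x)}.$$

This distribution has uniform marginals and is bounded by $D/(2n^2)+2/n^2\le D/n^2$.

**The labels.** A parameter $\theta\in\mathbb R^{krb}$ specifies a random offset $\sigma_{u,i}\in\Sigma$ for each pair $(u,i)$. Its bits are independent. Bit $l$ equals 1 with probability $\frac12+R\theta_{u,i,l}$, truncated to $[0,1]$. The constant $R$ is chosen below. For a function $z$ on the rows or on the columns, put

$$(\Pi_\theta z)_u(\varphi)=\frac1r\sum_i\mathbb E\,z(u,i,\varphi^{\sigma_{u,i}}).$$

Define the matrix $J_\theta$ and the distribution $p_\theta$ by

$$\sum_{x_1,x_2}J_\theta(x_1,x_2)z(x_1)v(x_2)=\frac1k\mathcal B(\Pi_\theta z,\Pi_\theta v),$$

$$p_\theta(x_1,x_2,y)=\tfrac12\big(p(x_1,x_2)+y\tau J_\theta(x_1,x_2)\big),\qquad\tau=4\epsilon/\kappa.$$

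The entry of $J_\theta$ at $x_1=(u,i,\varphi)$, $x_2=(u',i',\varphi')$ is $1/(kr^2)$ times an average of coefficients of $\mathcal B$. The average is over independent offsets for $(u,i)$ and $(u',i')$. These coefficients are bounded and vanish unless $(u,u')$ is linked. On linked pairs $p_0=\Theta(1/(kr^2))$. Hence, entrywise,

$$|J_\theta|\le Cp_0,\qquad|J_\theta-J_{\theta'}|\le Cp_0\big(\|\theta_{u,i}-\theta'_{u,i}\|+\|\theta_{u',i'}-\theta'_{u',i'}\|\big).\tag{4}$$

We choose $\epsilon_0$ so small that $\tau|J_\theta|\le p_0/2$. Then $p_\theta\in\mathcal P(n,D)$.

Name the two clusters $\pm1$, and let $z(x_1)$ and $v(x_2)$ be the mean clusters under $Q$. Let $F_{12}\in[-1,1]$ be the coefficient of $c_1c_2$ in the multilinear expansion of the table. Since $\mathcal B$ vanishes on constants,

$$L(Q)=\frac12-\frac\tau{2k}\mathcal B(\Pi_\theta z,F_{12}\Pi_\theta v).\tag{5}$$

We say that $Q$ *fits* the class $\mathcal K$ at $\theta$ if $\Gamma(\Pi_\theta z,\xi)\ge1-\alpha$ for some $\xi\in\mathcal K$. It *loosely fits* $\mathcal K$ if the same holds with threshold $3/4$.

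Call $\theta$ *regular* if all but a fraction $2b/R$ of the offsets are deterministic. Let $\mu$ be the standard Gaussian measure on the parameter space. Under $\mu$, an offset fails to be deterministic with probability at most $b/R$. By Markov's inequality, the regular parameters have measure at least $1/2$.

**Lemma 7** *For a sufficiently large constant $R$, the following hold.*

*(a) If $\theta$ is regular, every $\epsilon$-optimal model for $p_\theta$ fits a class at $\theta$.*

*(b) At a given $\theta$, a model loosely fits at most one class. If $Q$ and $Q'$ fit different classes, then $d_1(Q,Q')>\frac12-\eta$.*

*(c) For a solution $w$, obtain $\theta^w$ by negating $\theta_{u,i,l}$ whenever bit $l$ of $w_u$ is 1. Then $p_{\theta^w}=p_\theta$. A model fits $\mathcal K$ at $\theta^w$ exactly when it fits $\mathcal K+w$ at $\theta$.*

*(d) We have $\chi^2(p_\theta\|p_{\theta'})\le C\epsilon^2\|\theta-\theta'\|^2/n$. There is $c_1>0$ such that, if $\|\theta-\theta'\|\le c_1\sqrt k$, a model that fits $\mathcal K$ at $\theta$ loosely fits it at $\theta'$.*

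**Proof** (a) Take $F(c_1,c_2)=c_1c_2$. Put $z(u,i,\varphi)=v(u,i,\varphi)=\varphi(\sigma_{u,i})$ whenever the offset is deterministic, and $z=v=1$ elsewhere. Then

$$\sum_u\|(\Pi_\theta z)_u-z_u^0\|_\infty\le4bk/R.$$

For large $R$ this gives $\mathcal B(\Pi_\theta z,\Pi_\theta z)\ge\mathcal B_{\max}-\kappa k/2$. By (5), the form of an $\epsilon$-optimal model is smaller by at most $2k\epsilon/\tau=\kappa k/2$. Lemma 6 now applies.

(b) The first claim follows from (3). For the second, let $z,z'$ be the row means of $Q,Q'$, and let $\xi$ witness the fit of $Q$. By (3), $\Gamma(\Pi_\theta z',\xi)\le2\alpha$. The map $\Pi_\theta$ contracts the average absolute value. For either sign, therefore,

$$\frac1{kM}\sum_{x_1}|z(x_1)\pm z'(x_1)|\ge\Gamma(\Pi_\theta z,\xi)-\Gamma(\Pi_\theta z',\xi)\ge1-3\alpha.$$

Thus $d_1\ge(1-\alpha)(1-3\alpha)/2>\frac12-\eta$.

(c) The sign changes add $w_u$ to $\sigma_{u,i}$, so $\Pi_{\theta^w}=T_w\Pi_\theta$. The claims follow from (2) and the identity $\Gamma(T_wz,\xi)=\Gamma(z,\xi+w)$.

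(d) We have $p_{\theta'}\ge p_0/4$, and the marginals of $p_0$ are at most $1/n$. The divergence bound then follows from (4). The total variation distance between two laws of an offset is at most the sum of the distances between their bits. Hence

$$|\Gamma(\Pi_\theta z,\xi)-\Gamma(\Pi_{\theta'}z,\xi)|\le\frac{2R}{kr}\|\theta-\theta'\|_1\le2R\sqrt{b/k}\,\|\theta-\theta'\|.$$

For small $c_1$ this is at most $1/8$. ∎

### 3.4 Proof of Theorem 1 for Two Clusters

We use the Gaussian isoperimetric inequality (Sudakov and Tsirelson, 1974; Borell, 1975). It states that if $\mu(A)=\Phi(-t)$, where $\Phi$ is the standard normal distribution function, then the Euclidean $\varrho$-neighborhood $A^\varrho$ has measure at least $\Phi(-t+\varrho)$.

Fix the shared seed. Let $f_{\mathcal K}(\theta)$ be the probability that a run on $p_\theta$ fits $\mathcal K$ at $\theta$. Let $\tilde f_{\mathcal K}(\theta)$ be the probability of a loose fit. Then $\sum_{\mathcal K}f_{\mathcal K}\le\sum_{\mathcal K}\tilde f_{\mathcal K}\le1$.

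For regular $\theta$, Lemma 7(a,b) bounds the probability in the theorem by $\sum_{\mathcal K}f_{\mathcal K}(\theta)^2$. By Lemma 7(c), all translates of $\mathcal K$ have the same $\mu$-average of $f$. Therefore

$$\int f_{\mathcal K}\,d\mu\le2^{-k}.\tag{6}$$

Set

$$a=c_2k\min\left\{1,\frac n{\epsilon^2N}\right\},\qquad\varrho=\frac{16a}{\sqrt k},\qquad A_{\mathcal K}=\{\theta:f_{\mathcal K}(\theta)\ge e^{-a}\}.$$

With $C$ from Lemma 7(d), choose $c_2$ so small that

$$a\le k/10,\qquad\varrho\le\min\{c_1,\tfrac12\}\sqrt k,\qquad C\epsilon^2N\varrho^2/n\le a.$$

*The neighborhoods are much larger than the sets.* By (6), $\mu(A_{\mathcal K})\le e^a2^{-k}\le e^{-k/2}$. If this measure is positive, it equals $\Phi(-t)$ with $t\ge\sqrt k/2$, because $k$ is large. Shifting the Gaussian density gives

$$\mu(A_{\mathcal K}^\varrho)\ge\Phi(-t+\varrho)\ge e^{\varrho t-\varrho^2/2}\Phi(-t)\ge e^{4a}\mu(A_{\mathcal K}).\tag{7}$$

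*The neighborhoods have limited overlap.* Let $\theta'$ be within $\varrho$ of some $\theta\in A_{\mathcal K}$. Apply the Cauchy–Schwarz inequality to the event that the output fits $\mathcal K$ at $\theta$. By Lemma 7(d),

$$e^{-2a}\le f_{\mathcal K}(\theta)^2\le\tilde f_{\mathcal K}(\theta')\big(1+\chi^2(p_\theta\|p_{\theta'})\big)^N\le e^a\tilde f_{\mathcal K}(\theta').$$

Thus each $\theta'$ belongs to at most $e^{3a}$ of the sets $A_{\mathcal K}^\varrho$. Together with (7), this gives $\sum_{\mathcal K}\mu(A_{\mathcal K})\le e^{-a}$.

Finally, $\sum_{\mathcal K}f_{\mathcal K}^2\le e^{-a}+\sum_{\mathcal K}\mathbf 1_{A_{\mathcal K}}$, so the integral of this sum is at most $2e^{-a}$. Average over the seed. The regular parameters have measure at least $1/2$, so one of them has probability at most $4e^{-a}$. Since $k=\Theta(D)$, the theorem follows. ∎

### 3.5 Proof of Theorem 1 for More Clusters

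Constants may now depend on $m$. On each side, reserve groups $G_1,\dots,G_{m-2}$ of size $\lfloor\eta n/(4m)\rfloor$. Let $G_0$ contain the remaining $n_0\ge(1-\eta/4)n$ elements.

Take the two-cluster family for size $n_0$, density $\min\{D,n_0\}$, accuracy $2\epsilon$ and agreement parameter $\eta/2$. Place $p_\theta$ on $G_0\times G_0$ with weight $(n_0/n)^2\ge3/4$. Give every other entry probability $1/n^2$. On these other entries the label is $+1$ within $G_i\times G_i$ and $-1$ otherwise. The resulting distribution belongs to $\mathcal P(n,D)$, and a sample from it can be simulated from a sample from $p_\theta$.

A model with $m$ clusters can be perfect outside $G_0\times G_0$ while using the best two-cluster model inside. By (4), all label means inside are $O(\epsilon)$, so every model has loss $\frac12+O(\epsilon)$ there. An $\epsilon$-optimal $Q$ therefore has loss $O(\epsilon)$ outside, and loss at most $L_2^*+4\epsilon/3$ under $p_\theta$.

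For $j\ge1$, let $\psi_j(c)$ be the mean prediction for row cluster $c$ and a random column of $G_j$. Let $c$ be the cluster of a random row of $G_i$, where $i\ge0$. With probability $1-O(\epsilon)$, we have $\psi_j(c)>0$ exactly when $j=i$. For small $\epsilon_0$, the groups $G_1,\dots,G_{m-2}$ thus supply $m-2$ distinct clusters that together contain a fraction $O(\epsilon)$ of $G_0$. The same holds for the columns.

Restrict $Q$ to $G_0\times G_0$. On each side, keep the two heaviest clusters and merge the others into one of them. This changes the prediction by $O(\epsilon)$ on average, and hence changes the loss by $O(\epsilon^2)$. For small $\epsilon_0$, the resulting two-cluster model is $2\epsilon$-optimal for $p_\theta$.

Any matching of the original clusters induces a partial matching of the retained ones. Completing it can only decrease the distance. So if $Q,Q'$ are $\epsilon$-optimal and $d_1(Q,Q')\le\frac12-\eta$, the reduced models are within

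$$(\tfrac12-\eta)n/n_0+O(\epsilon)\le\tfrac12-\tfrac\eta2.$$

The two-cluster result bounds the probability of this event. ∎

## 4. Algorithms

The first two learners select from a finite list of candidates using the shared seed. The third solves a convex program.

### 4.1 Selection with a Shared Seed

Let $W(g)$, for $g$ in a finite set $\mathcal G$, be scores computed from the sample, with means $\bar W(g)$. The seed supplies independent standard exponential variables $E_g$. Given $\lambda>0$, select

$$\hat g=\arg\min_gE_ge^{-\lambda W(g)}.$$

Given the sample, $\hat g$ has law $\pi\propto e^{\lambda W}$. Define $g^*$ and $\pi^*$ in the same way from $\bar W$. For a fixed $p$, the candidate $g^*$ depends only on the seed.

**Lemma 8** *If $\mathbb Ee^{\lambda(W(g)-\bar W(g))}\le e^{\lambda^2\sigma^2/2}$ for all $g$, then*

$$\mathbb E\,KL(\pi^*\|\pi)\le\frac{\lambda^2\sigma^2}2,\qquad\Pr[\hat g\ne g^*]\le\lambda\sigma,\qquad\mathbb E\bar W(g^*)\ge\max_g\bar W(g)-\frac{\ln|\mathcal G|}\lambda.$$

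**Proof** We have

$$KL(\pi^*\|\pi)=-\lambda\mathbb E_{\pi^*}(W-\bar W)+\ln\mathbb E_{\pi^*}e^{\lambda(W-\bar W)}.$$

Taking expectations and using Jensen's inequality gives the first bound.

Two selections with laws $\pi,\pi'$ and the same seed both return $g$ with probability

$$\left(\sum_{g'}\max\left\{\frac{\pi(g')}{\pi(g)},\frac{\pi'(g')}{\pi'(g)}\right\}\right)^{-1}\ge\frac{\min\{\pi(g),\pi'(g)\}}{1+TV(\pi,\pi')}.\tag{8}$$

Summing over $g$ shows that they differ with probability at most $2TV(\pi,\pi')$. Pinsker's inequality gives the second bound.

The third holds because $\pi^*$ maximizes the mean of $\bar W$ plus $1/\lambda$ times the entropy. ∎

**Proof of Theorem 2** Let $\mathcal G$ consist of the $e^h$ hard models. Take $W=-\hat L$ and $\lambda=2h/\epsilon$. Hoeffding's lemma gives $\sigma^2=1/(4N)$, so $\lambda\sigma=s$. Under $\pi^*$, the models that are not $\epsilon$-optimal have mass at most $e^{h-\lambda\epsilon}=e^{-h}$. Lemma 8, applied to both runs, gives the bound $1-2s-e^{-h}$.

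For the other bound, let $\pi,\pi'$ be the laws in the two runs, and put

$$Z=\ln_+\frac{\pi^*(g^*)}{\pi(g^*)}+\ln_+\frac{\pi^*(g^*)}{\pi'(g^*)}.$$

By (8), the success probability is at least $\frac12\mathbb E[\mathbf 1\{g^*\text{ is }\epsilon\text{-optimal}\}e^{-Z}]$.

Since $\ln x\le x/e$, the positive part of a log-likelihood ratio has mean at most the divergence plus $1/e$. Hence $\mathbb EZ\le s^2+2/e$. The indicator equals 1 with probability at least $1/2$. Jensen's inequality, conditional on this event, gives success probability at least $\frac14e^{-2s^2-4/e}\ge\frac1{20}e^{-2s^2}$. ∎

### 4.2 A Stable Learner for Bounded Density

When $D\ll n$, a good row partition can be reconstructed from a sparse vector by repeated multiplication with sampled matrices. We select among these vectors instead of among all partitions.

In this subsection, implicit constants depend only on $m$. For a small $0<\zeta\le1/3$, set

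$$j=\lceil\sqrt{\ln n}\rceil+1,\quad B=\zeta^{-j},\quad\gamma=\zeta^{-1/3},\quad H=\frac{\zeta^2n}{BD},\quad\Lambda=\lceil DB^{17}\rceil.$$

Then $B\ge\max\{\ln n,\ j+2,\ \zeta^{-2}\}$ and $\Lambda^{j-1}\ge n$.

Let $\mathcal V$ be the disjoint union of the rows and columns. Define a symmetric matrix on $\mathcal V$ by $A_{x_1x_2}=A_{x_2x_1}=n\sum_yy\,p(x_1,x_2,y)$, with zeros elsewhere. Its absolute row and column sums are at most 1, and its entries are at most $D/n$ in absolute value. Therefore

$$\|Av\|_1\le\|v\|_1,\qquad\|Av\|_2\le\|v\|_2,\qquad\|Av\|_2^2\le\tfrac Dn\|v\|_1^2.\tag{9}$$

Column $x$ of $A$ is the mean of $Ye_{X'}$ for an observation that contains $x$, where $X'$ is its other index. Let $\hat A_1,\dots,\hat A_{j+1}$ be independent estimates in which each column averages $\Lambda$ independent copies of this vector. Every $\hat A_l$ is an $\ell_1$ contraction.

These estimates can be formed from $2(j+1)$ batches of $2n\Lambda$ observations, using one batch per side and per estimate. By Chernoff bounds, except with probability $4(j+1)ne^{-\Lambda/4}=O(\zeta)$, two things hold:

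- Each batch contains the required observations.
- No index appears as $X'$ more than $2\Lambda$ times in one estimate, so $\|\hat A_lv\|_\infty\le2\|v\|_\infty$ for all $l$ and $v$.

If observations are missing, the learner returns an arbitrary model. We may thus analyze the ideal estimates at an additive cost $O(\zeta)$.

Let
$$\mathcal U=\{g\in(H\mathbb Z)^{\mathcal V}:\|g\|_1\le Bn,\ \|g\|_\infty\le B^2+H\}.$$

**Lemma 9** *(a) For every $f$ with $\|f\|_2\le\sqrt n$, some $g\in\mathcal U$ satisfies $\|A^jg-Af\|_1\le4\zeta n$.*

*(b) Every $g\in\mathcal U$ satisfies $\mathbb E\|\hat A_j\cdots\hat A_1g-A^jg\|_1\le\zeta n$.*

**Proof** (a) Let $(\lambda_i,u_i)$ be an orthonormal eigensystem of $A$. Put

$$g_0=\sum_{|\lambda_i|\ge\zeta}\lambda_i^{1-j}\langle f,u_i\rangle u_i.$$

Then $\|g_0\|_2\le\zeta B\sqrt n$ and $\|A^jg_0-Af\|_2\le\zeta\sqrt n$. Obtain $g_1$ by zeroing the coordinates of $g_0$ that exceed $B^2$ in absolute value. We have

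$$\|g_1-g_0\|_1\le\|g_0\|_2^2/B^2\le\zeta^2n,\qquad\|g_1\|_1\le\sqrt2\zeta Bn.$$

Round the coordinates of $g_1$ independently and without bias to adjacent multiples of $H$. The result $g$ has $\mathbb E\|g\|_1=\|g_1\|_1$, and coordinate $x$ has variance at most $H|g_1(x)|$. By (9),

$$\mathbb E\|A^j(g-g_1)\|_2^2\le\tfrac DnH\|g_1\|_1\le\sqrt2\zeta^3n.$$

Since $\sqrt2\zeta<1/2$, Markov's inequality gives an outcome with $g\in\mathcal U$ and $\|A^j(g-g_1)\|_2^2\le\zeta^2n$. The three errors add up to at most $(2\sqrt2+\zeta)\zeta n\le4\zeta n$ in $\ell_1$.

(b) Write $v_l=\hat A_l\cdots\hat A_1g$, so that $\|v_l\|_1\le Bn$. Given $v_{l-1}$, any fixed matrix $P$ satisfies

$$\mathbb E\|P(\hat A_l-A)v_{l-1}\|_2^2\le\Lambda^{-1}\|v_{l-1}\|_2^2\max_x\|Pe_x\|_2^2.\tag{10}$$

Taking $P=I$ and using (9) gives $\mathbb E\|v_l\|_2^2\le B^2nD+\Lambda^{-1}\mathbb E\|v_{l-1}\|_2^2$. Hence

$$\mathbb E\|v_{j-1}\|_2^2\le2B^2nD+\Lambda^{1-j}B^2n^2\le3B^2nD.$$

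The error $v_j-A^jg$ is the sum of the martingale differences $A^{j-l}(\hat A_l-A)v_{l-1}$. By (9) and (10), each term with $l<j$ has second moment at most $B^2nD/\Lambda$. The last term has second moment at most $3B^2nD/\Lambda$. The total is at most $\zeta^2n/2$, and Cauchy–Schwarz completes the proof. ∎

**Algorithm 1.** Let $\mathcal G=\mathcal U^m\times\{\pm1\}^{m\times m}$. For each candidate $\mathbf g=(g^1,\dots,g^m,F)$, do the following.

1. Set $v_0^c=g^c$. For $l=1,\dots,j$, obtain $v_l^c$ from $\hat A_lv_{l-1}^c$ by truncating each coordinate to absolute value at most $2^j(B^2+H)$.
2. Set $q_1(c|x_1)\propto\exp(\gamma v_j^c(x_1))$.
3. Put $a^{c'}(x_1)=\sum_cq_1(c|x_1)F(c,c')$, with $a^{c'}=0$ on the columns. Compute $\psi^{c'}=\hat A_{j+1}a^{c'}$.
4. Set $q_2(c'|x_2)\propto\exp(\gamma\psi^{c'}(x_2))$ and $W(\mathbf g)=\frac1n\sum_{x_2}\max_{c'}\psi^{c'}(x_2)$.

Select a candidate as in Section 4.1 with $\lambda=\ln|\mathcal G|/\zeta$, and return its model $(q_1,q_2,F)$.

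**Proof of Theorem 3** We use two properties of the map from a vector $a\in\mathbb R^m$ to the distribution $q\propto e^{\gamma a}$. It is $\gamma$-Lipschitz from $\ell_\infty$ to $\ell_1$. It also satisfies $\sum_cq_ca_c\ge\max_ca_c-(\ln m)/\gamma$.

*Comparison with exact matrices.* Let $Q^\circ(\mathbf g)$ and $W^\circ(\mathbf g)$ be the model and score obtained with $A$ in place of every $\hat A_l$. Truncation is inactive in this exact computation. It is also inactive in Algorithm 1 except with probability $O(\zeta)$.

Fix a candidate. By Lemma 9(b), its row assignments differ from the exact ones by $O(\gamma\zeta)$ in expected average $\ell_1$ distance. By (10), the same bound holds for the values $\psi^{c'}(x_2)$ and hence for the score. The column assignments differ by $O(\gamma^2\zeta)$. All these errors are $O(\zeta^{1/3})$.

The score controls the loss:

$$1-2L(Q^\circ(\mathbf g))\ge W^\circ(\mathbf g)-(\ln m)/\gamma.\tag{11}$$

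Take an optimal hard model with table $F$ and column partition $c_2(\cdot)$. Put $f^c(x_2)=F(c,c_2(x_2))$, with $f^c=0$ on the rows. Choose $g^c$ for $f^c$ by Lemma 9(a). For this candidate, replace the maximum in step 4 by the choice $c'=c_2(x_2)$. This gives

$$W^\circ\ge\frac1n\sum_{x_1,c}q_1^\circ(c|x_1)(Af^c)(x_1)\ge\frac1n\sum_{x_1}\max_c(Af^c)(x_1)-O(\zeta^{1/3})\ge1-2L_m^*-O(\zeta^{1/3}).\tag{12}$$

*Concentration of the scores.* Change one observation in column $x$ of $\hat A_l$, where $l\le j$. This changes $v_l^c$ by at most $2|v_{l-1}^c(x)|/\Lambda$ in $\ell_1$. Later multiplications and truncations contract this distance. Thus $W$ changes by

$$O\left(\frac\gamma{n\Lambda}\sum_c|v_{l-1}^c(x)|\right).$$

We always have $\|v_{l-1}^c\|_2^2\le2^j(B^2+H)Bn\le2B^4n^2/D$. The squares of these changes therefore sum to $O(\gamma^2B^4/(D\Lambda))$ over the observations in $\hat A_l$. For $\hat A_{j+1}$, the corresponding sum is $O(1/(n\Lambda))$.

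Apply the exponential-moment form of the bounded differences inequality (Boucheron et al., 2013) to each matrix in turn, conditionally on the earlier ones and averaging over the later ones. The hypothesis of Lemma 8 then holds with $\sigma^2=O(B^6/(D\Lambda))$.

Also $|\mathcal U|\le(4n+1)^{Bn/H}$, so $\ln|\mathcal G|=O(B^4D)$ and $\lambda=O(B^5D)$. Consequently,

$$\lambda^2\sigma^2=O(B^{16}D/\Lambda)=O(\zeta^2).$$

*Conclusion.* Except with probability $O(\zeta)$, both runs select the candidate $\mathbf g^*$ of Lemma 8, which is independent of their samples. Both outputs then have the table of $Q^\circ(\mathbf g^*)$. Their assignments are within expected distance $O(\zeta^{1/3})$ of those of this model. Hence $\mathbb E\,d(Q,Q')=O(\zeta^{1/3})$.

Lemma 8 with (11) and (12) gives $\mathbb EL(Q^\circ(\mathbf g^*))\le L_m^*+O(\zeta^{1/3})$. Since the marginals are uniform, the same bound holds for $\mathbb EL(Q)$.

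Choose $\zeta$ small in terms of $m$ and $\epsilon$. The sample size is $4(j+1)n\Lambda\le8nDB^{18}\le nDe^{C\sqrt{\ln n}}$. ∎

### 4.3 A Stable Learner with Additional Clusters

Let $K$ range over positive semidefinite matrices on $\mathcal V$ with unit diagonal. Put $\nu=\epsilon/(8n)$, and define

$$\ell_K(x_1,x_2,y)=\tfrac12\big(1-y\sqrt mK_{x_1x_2}\big)_+,\qquad\Psi(K)=\nu\left(-\ln\det(I+K)+\frac{\operatorname{tr}K\ln K}{\ln(2n)}\right).$$

**Algorithm 2.**

1. Find the matrix $K$ that minimizes $\Psi(K)$ plus the sample average of $\ell_K$. Let $U_x$ be row $x$ of $U=\sqrt K$.
2. Take standard Gaussian vectors $g_1,\dots,g_t$ from the seed. Assign $x\in\mathcal V$ to the cluster $(\operatorname{sign}\langle g_i,U_x\rangle)_{i\le t}$.
3. For two clusters at Hamming distance $\Delta$, let the table entry be $\sqrt m\cos(\pi\Delta/t)$, truncated to $[-1,1]$.

**Proof of Theorem 4** *Changing one observation.* Let $K,K'$ be the minimizers for two samples that differ in one observation. Put $\bar K=(K+K')/2$ and

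$$G=\tfrac12\Psi(K)+\tfrac12\Psi(K')-\Psi(\bar K),\qquad\delta=\max_{x,x'}|K_{xx'}-K'_{xx'}|.$$

Compare each minimizer with $\bar K$ and add the two inequalities. Since $\ell_K$ is convex and $\sqrt m/2$-Lipschitz in one entry of $K$,

$$4G\le\sqrt m\,\delta/N.\tag{13}$$

Both parts of $\Psi$ are convex, so each gives a lower bound on $G$.

At a point $P$ of the segment from $I+K$ to $I+K'$, the second derivative of $-\ln\det$ is $\|P^{-1/2}(K-K')P^{-1/2}\|_F^2$. This is at least $\delta^2/4$, because the diagonal entries of $P$ equal 2. Hence $G\ge\nu\delta^2/32$. With (13), we obtain

$$\delta\le\frac{8\sqrt m}{\nu N},\qquad G\le\frac{2m}{\nu N^2}.\tag{14}$$

For the second part, apply the inequality $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ to all pairs of eigenvalues of $K$ and $\bar K$. Weight each pair by the squared inner product of its eigenvectors. This gives

$$\operatorname{tr}K(\ln K-\ln\bar K)\ge\|\sqrt K-\sqrt{\bar K}\|_F^2,$$

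and the same holds for $K'$. By the triangle inequality, $G\ge\nu\|\sqrt K-\sqrt{K'}\|_F^2/(4\ln(2n))$.

Combine this with (14) and apply the Efron–Stein inequality to each entry of $U$. The matrices $U,U'$ obtained from two independent samples satisfy

$$\mathbb E\|U-U'\|_F^2\le\frac{512\,mn^2\ln(2n)}{\epsilon^2N}.\tag{15}$$

*Stability.* A random hyperplane separates two unit vectors with probability equal to their angle divided by $\pi$. This is at most half their distance. Averaging over the seed, the distance between the outputs is therefore at most

$$\frac t{2n}\sum_{x\in\mathcal V}\|U_x-U'_x\|\le\frac t{\sqrt{2n}}\|U-U'\|_F.$$

The stability bound follows from (15).

*Accuracy.* Take an optimal hard model. Give a row in cluster $c$ the unit vector $e_c$, and a column in cluster $c'$ the unit vector $F(\cdot,c')/\sqrt m$. Their Gram matrix has expected $\ell$-loss $L_m^*$.

Both $\ln\det(I+K)$ and $\operatorname{tr}(K\ln K)/\ln(2n)$ lie in $[0,2n]$. Thus $\Psi$ varies by at most $\epsilon/2$, and the learned $K$ has expected empirical loss at most $L_m^*+\epsilon/2$.

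By (14), replacing one observation changes any value of $\ell_K$ by at most $32mn/(\epsilon N)\le\epsilon/4$. Exchanging a training observation with a test observation shows that the expected test loss exceeds the expected empirical loss by at most $\epsilon/4$.

Finally, for a given entry, $\pi\Delta/t$ has mean $\arccos K_{x_1x_2}$ and standard deviation at most $\pi/(2\sqrt t)$. The zero-one loss of a truncated prediction is at most its hinge loss. Steps 2 and 3 therefore add at most $\pi\sqrt m/(4\sqrt t)\le\epsilon/4$. ∎

## 5. Related Work on Stability

Stability under resampling is a common criterion for selecting the number of clusters (Lange et al., 2004). Ben-David et al. (2006) identified symmetry as a source of instability, and the ring example of Seldin and Tishby (2010) rests on it. Theorem 1 turns this mechanism into a finite-sample bound that holds for all learners.

The shared-seed model is due to Impagliazzo et al. (2022), who require identical outputs. Esfandiari et al. (2023) study center-based clustering in this model. Bun et al. (2023) prove a nearly quadratic lower bound for agnostic learning with identical outputs, and a quadratic upper bound for finite classes. Hopkins et al. (2024) connect such lower bounds to isoperimetry, and Section 3.4 follows their geometric viewpoint. Those lower bounds do not apply to a learner whose outputs need only be similar.

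The closest learning result is that of Hopkins, Impagliazzo and Ye (2025). They require only that two runs give similar predictions. At fixed accuracy and stability levels, they obtain sample size linear in the VC dimension, up to logarithms, for improper agnostic learning and for proper realizable learning. Their lower bound for this notion is also linear. Theorem 1 shows that agreement of the learned partitions costs quadratically more in the agnostic case. Theorem 4 differs from their improper learner in that its output is still a co-clustering, with a bounded number of clusters and stable partitions.

Fleming and Yoshida (2024) use probabilistically checkable proofs to show that approximation algorithms must be sensitive to a single change of their input. Yoshida and Zhang (2026) strengthen such bounds using locally testable codes. Codes play a similar role in our construction. We have not found the dependence on $nD$, or the separation by the number of clusters, in earlier work.

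Several ingredients are borrowed:

- Lemma 5 combines expander codes (Sipser and Spielman, 1996) with distance amplification (Alon et al., 1992).
- Section 3.2 uses the long code (Bellare et al., 1998). Turning solutions of linear equations into symmetries is an idea of Cai et al. (1992).
- Lemma 8 combines the exponential mechanism (McSherry and Talwar, 2007), correlated sampling (Kleinberg and Tardos, 2002), and the distribution-dependent prior of Lever et al. (2010). The quadratic order in Theorem 2 is essentially known from Bun et al. (2023). We include the theorem to match the exponent in Theorem 1.
- The rounding in Lemma 9(a) is Maurey's empirical method.
- Algorithm 2 combines the regularizers of Hazan et al. (2012) and Christiano (2014) with hyperplane rounding (Goemans and Williamson, 1995). Its accuracy proof follows Bousquet and Elisseeff (2002).

## 6. Discussion and Future Work

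A guarantee of stable partitions cannot be added to bound (1) at its own sample size. The obstacle is the combination of concentrated sampling and a fixed number of clusters, and relaxing either one nearly removes it. At fixed small $\epsilon$ and sample sizes well between $n\ln n$ and $n^2$, every accurate learner with $m$ clusters is unstable on some distribution. A learner with more clusters is stable and as accurate on all distributions. Instability is therefore not by itself evidence that a model has too many clusters.

Three questions remain. We do not know whether the factor $e^{C\sqrt{\ln n}}$ in Theorem 3 or the logarithm in Theorem 4 is necessary. The learners of Theorems 2 and 3 enumerate exponentially many candidates, and we make no claim about efficient versions. Finally, the least number of clusters that permits a nearly linear sample size lies between $m+1$ and $2^{O(m/\epsilon^2)}$ for small $\epsilon$, and we have not determined it.

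## Appendix A. Proof of Lemma 5

Put $\delta=1/40$. Choose a large even constant $\Delta$ such that $\lambda=3/\sqrt\Delta$ satisfies $\lambda\le\delta/4$ and $4\lambda^2/\delta\le\alpha$.

For all large $k$ there is a $\Delta$-regular graph on $k$ vertices whose nontrivial eigenvalues have absolute value at most $\lambda\Delta$ (Friedman, 2008). By the expander mixing lemma, the number of ordered adjacent pairs between two vertex sets satisfies

$$\big|e(T,T')-\Delta|T||T'|/k\big|\le\lambda\Delta\sqrt{|T||T'|}.$$

By the Gilbert–Varshamov bound, there is a linear code $C_0\subset\mathbb F_2^\Delta$ with dimension at least $3\Delta/4$ and distance at least $\delta\Delta$.

Let $\Sigma=C_0^\Delta$. The unknown $\xi_u$ lists one word of $C_0$ for each neighbor $v$ of $u$. We read this word as a claim about bits placed on the edges at $v$. For every edge $\{v,v'\}$, every neighbor $u$ of $v$, and every neighbor $u'$ of $v'$, we include one equation. It says that the claim of $u$ about $v$ and the claim of $u'$ about $v'$ give this edge the same bit. Each unknown occurs in at most $\Delta^3$ equations.

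Each labeling of the edges whose restriction to every vertex lies in $C_0$ gives a distinct solution. These labelings form a space of dimension at least $k\Delta/2-k\Delta/4\ge k$.

Suppose that $\xi$ violates $V$ equations. Call a vertex bad if an equation about one of its edges is violated. There are at most $2V$ bad vertices. All claims about a good vertex coincide. Let $T$ be the set of good vertices whose common claim is nonzero.

Each vertex of $T$ has at least $\delta\Delta$ neighbors that are bad or lie in $T$. Hence

$$\delta|T|\le|T|\big(|T|/k+\lambda\big)+2V.$$

If $|T|\le\delta k/4$, this gives $|T|\le4V/\delta$. A nonzero $\xi_u$ requires a neighbor that is bad or lies in $T$. So at most $\Delta(2+4/\delta)V$ coordinates are nonzero.

If $|T|>\delta k/4$, the set $\{u:\xi_u=0\}$ has no edge to $T$. By the mixing lemma its size is at most $\lambda^2k^2/|T|\le\alpha k$.

Taking $K=\max\{\Delta^3,\Delta(2+4/\delta)\}$ completes the proof. ∎
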